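# Second-order propagation of normal distributions along regular Filippov trajectories without switch detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to propagate a normal distribution of spread $\varepsilon$ through an ordinary differential equation (ODE) with discontinuous right-hand side, using only a smooth ODE for a mean and a covariance. The normalization method of Messerer, Baumgärtner, Nurkanović and Diehl has this form. We show that it is in general inconsistent. For a scalar piecewise constant system its error is of order $\varepsilon$, and the same holds for Galerkin polynomial chaos of any fixed degree. One additional term removes this error. The corrected dynamics are exact for a crossing between two constant modes. For nonlinear systems with any number of modes, they have error $O(\varepsilon^2)$ away from the event times, provided the nominal trajectory meets one switching surface at a time and its crossings, entries into sliding and exits from sliding are nondegenerate. With a Gaussian transition function in place of a compactly supported one, the bound has an additional logarithm if there are exits. We also bound the error of chance constraints. For trajectories that only cross, with nonzero variance normal to the surfaces, we prove second-order accuracy of all sensitivities and an error bound for fixed-step Runge–Kutta integration.

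*Keywords:* Filippov systems, moment closure, jump matrix, stochastic optimal control

## 1. Introduction

The subject of this paper is the initial value problem

$$
x(0)=\bar x_0+\varepsilon B\xi,\quad \xi\sim\mathcal N(0,I),\qquad \dot x=f_e(x),\quad e=\big(H(\psi_1(x)),\dots,H(\psi_m(x))\big),\tag{1}
$$

for $t\in[0,T]$ and $x\in\mathbb R^n$. Here $H$ is the indicator of $(0,\infty)$, $B$ is a fixed $n\times n$ matrix and $\varepsilon>0$ is the size of the uncertainty. The modes $f_e$, $e\in\{0,1\}^m$, are smooth and bounded together with all their derivatives. The switching functions $\psi_j$ have bounded derivatives of every positive order, and $\nabla\psi_j\ne0$ where $\psi_j=0$. Solutions are understood in the sense of Filippov [2]. Where they are not unique, $x(t)$ denotes any measurable selection.

Derivative-based optimal control needs a smooth model of the distribution of $x(t)$. One way to obtain it is to locate the switches of the nominal trajectory and to update the covariance with the jump (saltation) matrix [3, 4, 5]. This requires switch detection or a prescribed switching sequence. A second way is to smooth the right-hand side over a layer of fixed width. In [6], the authors prove convergence of the resulting sensitivities if the step size is small relative to the width. In [7], the errors of states and sensitivities are shown to be of first order in the width. To resolve a distribution of spread $\varepsilon$ in this way, the layer must in general be much thinner than $\varepsilon$.

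In [1], Messerer, Baumgärtner, Nurkanović and Diehl let the uncertainty itself determine the layer. They replace the distribution by a normal one at each instant, which gives a smooth ODE for mean and covariance. They observe a first-order error numerically, and leave open both the error analysis and the case of more than two modes. For piecewise affine systems, their method is the degree-one case of the polynomial chaos method that [8] develops for hybrid systems. A different closure, based on maximum entropy, is used in [9] for stochastic systems with resets.

An error of order $\varepsilon$ is as large as the backoff in a chance constraint. The question raised by [1] is therefore whether a method of this kind can be *consistent*, meaning that its error is $o(\varepsilon)$.

### 1.1. Contribution and outline

We answer this question in two parts.

(a) Projection methods are not consistent. At a single crossing of a scalar piecewise constant system, polynomial chaos of any fixed degree has error at least $c\varepsilon$ (Theorem 1). With the method of [1], a constraint certified at any given confidence level can hold with arbitrarily small probability (Proposition 1).

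(b) A corrected ODE is consistent. It is exact for a crossing between two constant modes (Theorem 2). Along every regular trajectory, as defined in Section 2, its error away from the event times is $O(\varepsilon^2)$. The bound has an additional logarithm if the Gaussian transition function is used and the trajectory leaves a sliding mode. An explicit output formula keeps the same accuracy during crossings, when the distribution is far from normal (Theorem 3).

For trajectories that only cross, with nonzero variance normal to each surface, the layer has width of order $\varepsilon$. All sensitivities are nevertheless accurate to $O(\varepsilon^2)$, and fixed-step integration applies (Theorem 4). During sliding the layer shrinks to width $\varepsilon^2$, so the dynamics are stiff there.

Section 2 defines regular trajectories, and Section 3 the corrected dynamics. Piecewise constant systems are treated in Section 4 and piecewise smooth systems in Section 5. Section 6 applies the results to optimal control, and Section 7 concludes.

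### 1.2. Notation

The Jacobian of $f$ is $\partial f$, and gradients are columns. The standard normal density and distribution function are $\phi$ and $\Phi$, and $W_1$ is the 1-Wasserstein distance. We write $r_+=\max(r,0)$. The constants $c,C>0$ may change from line to line and never depend on $\varepsilon$ or $\xi$. A quantity is *negligible* if it is $O(\varepsilon^k)$ for every $k$.

## 2. Regular trajectories of discontinuous systems

### 2.1. Admissible switching events

Near a point where exactly one switching function $\psi$ vanishes, let $f_0$ and $f_1$ be the modes for $\psi<0$ and $\psi>0$. Set

$$
\Delta=f_1-f_0,\qquad a_i=\nabla\psi^\top f_i,\qquad b=a_1-a_0 .
$$

If $a_0>0>a_1$, solutions slide on the surface with velocity $f_{\rm s}=f_0-(a_0/b)\Delta$. We extend $f_{\rm s}$ off the surface by the same formula.

The nominal trajectory $\bar x$ solves (1) with $\xi=0$. We call it *regular* if the following conditions hold. At most one $\psi_j$ vanishes at any time, and none at $t=0$. Finitely many event times in $(0,T)$ divide $[0,T]$ into relatively open intervals. Each interval is either *free* (no $\psi_j$ vanishes) or *sliding* (one $\psi_j$ vanishes identically and $a_0>0>a_1$). Up to replacing $\psi$ by $-\psi$ and exchanging the two modes, each event is of one of three types:

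1. **Crossing**, between two free intervals, with $a_0>0$ and $a_1>0$.
2. **Entry**, from $\psi<0$ into sliding, with $a_0>0>a_1$.
3. **Exit**, from sliding into $\psi<0$, with $a_0=0>a_1$ and $\nabla a_0^\top f_0<0$.

### 2.2. Solution sensitivities

Let $\bar M$ solve the variational equation of the active vector field along $\bar x$, with $\bar M(0)=B$. At an event, $\bar M$ is multiplied from the left by the jump matrix

$$
J=I+\Delta\nabla\psi^\top/a_0\ \ \text{(crossing)},\qquad J=I-\Delta\nabla\psi^\top/b\ \ \text{(entry)},\qquad J=I\ \ \text{(exit)}.
$$

Note that $\nabla\psi^\top\bar M=0$ during sliding. The following fact is classical.

**Lemma 1.** *Let $\bar x$ be regular, and let $K\subset[0,T]$ be compact and free of event times. Solutions starting near $\bar x_0$ are unique and regular. For $t\in K$ they depend smoothly on the initial value, and*

$$
x(t)=\bar x(t)+\varepsilon\bar M(t)\xi+O(\varepsilon^2|\xi|^2)\qquad\text{for all }\xi\in\mathbb R^n .
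$$

*Proof.* Each event time is a simple zero of $\psi$ or $a_0$ along a smooth flow. By the implicit function theorem, nearby initial values have solutions with the same events, at smoothly varying times. These solutions are unique, since forward uniqueness holds on a surface where $a_0>0$ or $a_1<0$ [2, §10]. Differentiating the composition of the flows gives $\bar M$. This proves the expansion for $\varepsilon|\xi|\le c$. For $\varepsilon|\xi|>c$ it holds because the modes are bounded. ∎

## 3. Corrected dynamics for mean and covariance

We interpolate the modes multi-affinely, as in [10]:

$$
F(x,\theta)=\sum_e f_e(x)\prod_{j=1}^m\theta_j^{e_j}(1-\theta_j)^{1-e_j},\qquad\theta\in\mathbb R^m .
$$

We also fix a *transition function* $G$, which is either $\Phi$ or of *compact type*. The latter means that $G$ is a smooth distribution function whose density $G'$ is even, nonincreasing in $|z|$, and positive exactly on $(-1,1)$.

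Given $\mu\in\mathbb R^n$, $\Sigma\succeq0$ and a floor $\delta\ge0$, define for each switching function

$$
\sigma_j^2=\nabla\psi_j(\mu)^\top\Sigma\,\nabla\psi_j(\mu),\qquad s_j=\sqrt{\sigma_j^2+\delta^2},\qquad z_j=\psi_j(\mu)/s_j,\qquad \beta_j=\sigma_j^2/s_j^2,
$$

and the weights

$$
\alpha_j=G(z_j)+\beta_jz_jG'(z_j),\qquad \kappa_j=G'(z_j)/s_j .
$$

The *corrected dynamics* are

$$
\dot\mu=F(\mu,\alpha),\qquad \dot\Sigma=A\Sigma+\Sigma A^\top,\qquad A=\partial_xF(\mu,\alpha)+\sum_j\kappa_j\,\partial_{\theta_j}F(\mu,\alpha)\nabla\psi_j(\mu)^\top,\tag{2}
$$

with $\mu(0)=\bar x_0$ and $\Sigma(0)=\varepsilon^2BB^\top$. Equivalently, $\Sigma=LL^\top$ with $\dot L=AL$ and $L(0)=\varepsilon B$.

For $\delta>0$ the right-hand side is smooth and $\alpha,\kappa$ are bounded, so the solution exists on $[0,T]$. The equations are invariant under replacing $\psi_j$ by $-\psi_j$ and exchanging the corresponding modes. They make no distinction between crossing and sliding.

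For two constant modes, affine $\psi$, $G=\Phi$ and $\delta=0$, the dynamics (2) differ from those of [1] only by the term $z\phi(z)\Delta$ in $\dot\mu$. This term takes $\alpha$ outside $[0,1]$. Non-monotone smoothing can create spurious sliding [11], and the analysis must control this effect.

During a crossing, $(\mu,\Sigma)$ are parameters of a non-normal distribution rather than its moments. With all functions evaluated at $\mu$, set

$$
D=a_0+G(z)b,\qquad\hat\psi=\psi+\nabla\psi^\top L\xi,\qquad \hat x=\mu+L\xi+\big(H(\hat\psi)-G(z)\big)\frac{\hat\psi}{D}\,\Delta .\tag{3}
$$

The law of $\hat x$ depends only on $(\mu,\Sigma)$. It is a multivariate version of the switched normal distribution introduced in [1].

## 4. Uncertainty propagation for piecewise constant systems

### 4.1. A lower bound for projection methods

Consider the scalar problem

$$
\dot x=f(x)=a_0+bH(x),\qquad x(0)=-1+\varepsilon\xi,\qquad a_0,a_1>0,\quad b=a_1-a_0\ne0,\quad T>1/a_0.\tag{4}
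$$

In this subsection $\xi$ may have any density with mean zero, variance one and a finite moment of order $2k$, where $k\ge1$. Let $\Pi$ be the orthogonal projection in $L^2$ onto the space $\mathcal V$ of polynomials in $\xi$ of degree at most $k$. The polynomial chaos method is

$$
\dot X=\Pi f(X),\qquad X(0)=-1+\varepsilon\xi .\tag{5}
$$

For $k=1$ this is the moment closure whose assumed density has the shape of $\xi$. If in addition $\xi$ is normal, it is the method of [1].

**Theorem 1.** *Fix the data in (4), the law of $\xi$ and the degree $k$. There is $c>0$ such that, for all small $\varepsilon$, every absolutely continuous solution of (5) satisfies $W_1(X(T),x(T))\ge c\varepsilon$.*

*Proof.* The Lipschitz function $\tau(x)=x/f(x)$ increases at unit rate along exact solutions. We have $1/f=(a_0+a_1-f)/(a_0a_1)$ and $\Pi1=1$. Hence, for almost every $t$,

$$
\frac{d}{dt}\mathbb E\,\tau(X)=\mathbb E\,\frac{\Pi f(X)}{f(X)}=1+\frac{\|f(X)-\Pi f(X)\|_{L^2}^2}{a_0a_1}.
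$$

With $Q(Y)=\|H(Y)-\Pi H(Y)\|_{L^2}^2$, this gives

$$
\mathbb E\,\tau(X(T))-\mathbb E\,\tau(x(T))=\frac{b^2}{a_0a_1}\int_0^TQ(X(t))\,dt .\tag{6}
$$

Thus the projected distribution always runs ahead of the exact one. It suffices to bound the integral below by $c\varepsilon$.

Let $\mu$ and $\sigma$ be the mean and standard deviation of $X$. Let $P=\operatorname{Prob}\{X>0\}$ and $a=\min(a_0,a_1)$. Then

$$
\dot\mu=a_0+bP\ge a,\qquad\sigma\dot\sigma=b\,\mathbb E[(X-\mu)H(X)],\qquad|\dot\sigma|\le|b|\sqrt P .
$$

Since $\mathcal V$ has finite dimension, there is a fixed $\Xi\in L^2$ with $|X-\mu|\le\sigma\Xi$. For $\mu<0$ it follows that $|\dot\sigma|\le|b|\,\mathbb E[\Xi\,H(\Xi-|\mu|/\sigma)]$. As long as $\sigma\le2\varepsilon$ and $\mu\le-R\varepsilon$, integration with respect to $\mu$ yields

$$
|\sigma-\varepsilon|\le\frac{2\varepsilon|b|}{a}\,\mathbb E\big[\Xi\,(\Xi-R/2)_+\big].
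$$

Fix $R\ge3$ so that the right-hand side is at most $\varepsilon/2$. Then $|\sigma-\varepsilon|\le\varepsilon/2$ until the time $t_1$ at which $\mu=-R\varepsilon$. Up to that time Chebyshev's inequality gives $P\le4\varepsilon^2/\mu^2$. Hence $t_1=1/a_0+O(\varepsilon)$ and $P(t_1)\le1/2$.

Put $C_1=(R+4)/a$ and choose $p_0\in(0,1/2)$ with $|b|\sqrt{p_0}\,C_1\le1/4$. On $[t_1,t_1+C_1\varepsilon]$ we have $\sigma\in[\varepsilon/4,2\varepsilon]$ as long as $P<p_0$. If this lasted to the end of the interval, we would have $\mu\ge2\sigma$ there, and thus $P\ge3/4$, a contradiction. So at some time in the interval, $X/\varepsilon$ belongs to the compact set

$$
\{Y\in\mathcal V:\ |\mathbb EY|\le C,\ \ 1/16\le\operatorname{var}Y\le4,\ \ p_0\le\operatorname{Prob}\{Y>0\}\le1/2\}.
$$

Nonconstant polynomials in $\xi$ have no atoms, so $P$ and $Q$ are continuous at them. On the set above, $Q$ is positive, because a nontrivial indicator does not belong to $\mathcal V$. Hence $Q\ge c$ on a fixed neighbourhood of the set. Since $Q(X)=Q(X/\varepsilon)$ and $\|\dot X\|_{L^2}\le C$, we have $Q(X(t))\ge c$ on an interval of length $c\varepsilon$. ∎

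### 4.2. Case study: the normalization method

For $k=1$ and normal $\xi$, equation (5) reads $\dot\mu=a_0+b\Phi(z)$, $\dot\sigma=b\phi(z)$, with $z=\mu/\sigma$. In this case $Q=Q(z)=\Phi(1-\Phi)-\phi^2$. Define

$$
\Gamma(z)=\Phi(z)-z\phi(z),\qquad r(z)=\exp\int_{-\infty}^z\frac{b\,\phi}{a_0+b\Gamma},\qquad d=\frac{b^2}{a_0}\int_{\mathbb R}\frac{Q\,r}{a_0+b\Gamma}.
$$

Since $\Gamma'=z^2\phi$, the function $\Gamma$ increases from $0$ to $1$. The denominators are therefore positive, and $d>0$.

**Proposition 1.** *For problem (4), the normalization method satisfies*

$$
\sigma(T)/\varepsilon\to r(\infty),\qquad(\mu(T)-\bar x(T))/\varepsilon\to d\qquad\text{as }\varepsilon\to0 .
$$

*The factor $r(\infty)$ lies strictly between $1$ and the correct factor $a_1/a_0$. Moreover, for any $\gamma,p>0$ there are $a_0,a_1$ such that $\operatorname{Prob}\{x(T)\ge\mu(T)-\gamma\sigma(T)\}<p$ for all small $\varepsilon$. The method assigns probability $\Phi(\gamma)$ to this event.*

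*Proof.* We have $\sigma\dot z=a_0+b\Gamma(z)$, and hence $\sigma=\varepsilon\,r(z)/r(-1/\varepsilon)$. By (6), $\mu(T)\ge c$, so $z(T)\to\infty$. This gives the first limit. The left-hand side of (6) equals $(\mu(T)-\bar x(T))/a_1+o(\varepsilon)$. Substituting $z$ for $t$ on the right-hand side gives the second limit.

For $z>0$ we have $1/2<\Gamma(z)<\Phi(z)$ and $\Gamma(-z)=1-\Gamma(z)$. Pairing $z$ with $-z$ and using the strict convexity of $\theta\mapsto1/(a_0+b\theta)$, we obtain

$$
0<\frac{\log r(\infty)}b=\int\frac{\phi}{a_0+b\Gamma}<\int\frac{\phi}{a_0+b\Phi}=\frac{\log(a_1/a_0)}b .
$$

Finally take $a_0=1$ and let $a_1\to0$. Then $r$ is decreasing, and $d\ge b^2r(0)\int_{-\infty}^0Q$. Since $1-\Gamma\le(z+1/z)\phi$ for $z>0$, Fatou's lemma gives $r(0)/r(\infty)\to\infty$. Hence $d/r(\infty)\to\infty$. For fixed $a_1$, the variable $(x(T)-\bar x(T))/\varepsilon$ tends to $a_1\xi$. The probability in the statement therefore tends to $\Phi\big((\gamma r(\infty)-d)/a_1\big)$. As $a_1<r(\infty)$, this is arbitrarily small for small $a_1$. ∎

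The failure is caused by the jump $b$ of the normal velocity. The spring and quadcopter examples of [1] have $b=0$, and Proposition 1 does not concern them.

The same computation determines the correction. Keep $\dot\sigma=b\phi(z)$, and let $\dot\mu=a_0+b\alpha(z)$, where $\Gamma=\alpha-z\phi$ increases continuously from $0$ to $1$. The spread is correct for all $a_0,a_1>0$ exactly when

$$
\int\frac{\phi}{a_0+b\Gamma}=\int_0^1\frac{d\theta}{a_0+b\theta}.
$$

Expanding in powers of $b$ shows that $\Gamma(\xi)$ has the moments of the uniform distribution. Thus $\Gamma=\Phi$ and $\alpha=\Phi+z\phi$, as in (2).

### 4.3. Exactness of the corrected dynamics

**Theorem 2.** *Let $f_0,f_1\in\mathbb R^n$ be constant and $\psi$ affine, with $a_0a_1>0$. Let $\delta=0$ and $\nabla\psi^\top B\ne0$. Then for every $\varepsilon>0$ and every $\xi$, the function $t\mapsto\hat x$ defined by (2) and (3) solves the discontinuous ODE. Thus switched normal distributions are propagated exactly.*

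*Proof.* From (2), $\dot\sigma=bG'(z)$, and so $\sigma\dot z=a_0+\alpha b-z\dot\sigma=D$. Hence $\frac d{dt}G(z)=\kappa D$. The quantities $\sigma$, $D$ and $\nabla\psi^\top L$ all satisfy the linear equation $\dot y=\kappa b\,y$. In particular $\sigma/D$ is constant, so $\sigma$ stays away from zero.

It follows that $\tau:=\hat\psi/D=(z\sigma+\nabla\psi^\top L\xi)/D$ satisfies $\dot\tau=1$. Therefore

$$
\frac d{dt}(\mu+L\xi)=f_0+(G+\kappa\hat\psi)\Delta=f_0+\frac d{dt}(G\tau)\,\Delta .
$$

By (3), $\hat x$ has velocity $f_0+H(\hat\psi)\Delta$, except at the single instant when $\tau=0$. Finally, $\psi(\hat x)=a_i\hat\psi/D$ with $i=H(\hat\psi)$, and this has the sign of $\hat\psi$. ∎

## 5. Uncertainty propagation for piecewise smooth systems

From now on $\delta=\varepsilon^2$. Let $\eta=\varepsilon Z$, where $Z=5\sqrt{\log(1/\varepsilon)}$ if $G=\Phi$ and $\bar x$ has an exit, and $Z=1$ otherwise. In particular, $\eta=\varepsilon$ whenever $G$ is of compact type.

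**Theorem 3.** *Let $\bar x$ be regular, and let $K\subset[0,T]$ be compact and free of event times. For all small $\varepsilon$, all $t\in K$ and all $\xi\in\mathbb R^n$,*

$$
|\mu-\bar x|\le C\eta^2,\qquad|L-\varepsilon\bar M|\le C\varepsilon\eta,\qquad|x-\mu-L\xi|\le C(\eta+\varepsilon|\xi|)^2.\tag{7}
$$

*In particular,*

$$
W_1\big(x(t),\mathcal N(\mu,\Sigma)\big)\le C\eta^2,\qquad|\mathbb Ex(t)-\mu|\le C\eta^2,\qquad|\operatorname{cov}x(t)-\Sigma|\le C\varepsilon\eta^2 .
$$

*Each crossing time has a neighbourhood, independent of $\varepsilon$, on which $|x-\hat x|\le C(\eta+\varepsilon|\xi|)^2$. The constants are locally uniform in $\bar x_0$.*

No normal approximation can have a better order than $\varepsilon^2$ in general. Even a smooth scalar flow produces a term proportional to $\varepsilon^2\xi^2$, which no affine function of $\xi$ matches. The proof of Theorem 3 occupies Sections 5.1–5.4.

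### 5.1. Localization

Write $L=\varepsilon M$. We propagate the estimate

$$
|\mu-\bar x|\le C\eta^2,\qquad|M-\bar M|\le C\eta\tag{8}
$$

through a finite partition of $[0,T]$ into short *windows* $[t_a,t_b]$, independent of $\varepsilon$. Each event time $t_{\rm s}$ lies in the interior of its own window, which is disjoint from $K$. The other windows are free or sliding.

The speed of $\mu$ is bounded independently of $\varepsilon$. If (8) holds at $t_a$, we may therefore assume that $\mu$ and $\bar x$ stay in a small ball during the window. We choose the balls so that the strict inequalities of Section 2.1 hold on them with a margin $c$, and all inactive switching functions satisfy $|\psi_j|\ge c$. The same windows serve for nearby $\bar x_0$.

While $M$ is bounded, an inactive surface has $|z_j|\ge c/\varepsilon$ and $s_j\ge\varepsilon^2$. Then $\alpha_j-H(z_j)$ and $\kappa_j$ are negligible, together with all their derivatives. We omit these terms, since every estimate below absorbs them.

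For the active surface we drop the index and set

$$
w=\psi(\mu),\qquad\ell=\nabla\psi(\mu)^\top M,\qquad\lambda=(\nabla a_0+\alpha\nabla b)^\top M .
$$

Thus $\sigma=\varepsilon|\ell|$. We define $\bar w$ and $\bar\ell$ in the same way from $\bar x$ and $\bar M$. The dynamics (2) become

$$
\dot\mu=f_0+\alpha\Delta,\qquad\dot M=(\partial f_0+\alpha\,\partial\Delta)M+\kappa\Delta\ell,\qquad\dot w=a_0+\alpha b,\qquad\dot\ell=\kappa b\,\ell+\lambda.\tag{9}
$$

It follows that $\dot s=\beta bG'+\varepsilon\nu$, where $\nu=\varepsilon\ell\lambda^\top/s$ satisfies $|\nu|\le C|M|$. In $s\dot z=\dot w-z\dot s$, the correction term cancels the leading contribution of the changing width:

$$
s\dot z=D-\varepsilon\nu z,\qquad D=(1-G)a_0+Ga_1.\tag{10}
$$

This is the central identity. Although $\alpha$ leaves $[0,1]$, the variable $z$ is driven by a convex combination of the two normal velocities.

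**Lemma 2.** *Suppose (8) holds at $t_a$. Then $M$ is bounded on the window, so that $\varepsilon^2\le s\le C\varepsilon$. Moreover:*

*(i) On a free window, (8) holds throughout.*

*(ii) On a crossing window, $z$ changes sign at most once, and $\int e^{-|z|}s^{-1}\,dt\le C$.*

*(iii) On an entry, sliding or exit window, (8) holds at time $t$ provided that*

$$
|w-\bar w|(t)+\int_{t_a}^t|w-\bar w|\le C\eta^2,\qquad|\ell-\bar\ell|(t)+\int_{t_a}^t|\ell-\bar\ell|\le C\eta .
$$

*Proof.* We first work on the maximal initial interval on which $|M|\le\Lambda$, with $\varepsilon$ small depending on $\Lambda$. In each case we bound $M$ independently of $\Lambda$. For large $\Lambda$, this interval is then the whole window.

(i) This is Gronwall's inequality.

(ii) By (10), $s\dot z\ge c$ on the strip $|z|\le\varepsilon^{-1/2}$, with $c$ independent of $\Lambda$. So $z$ traverses the strip at most once, and there $dt/s\le dz/c$. Outside the strip the integrand is negligible. This proves the integral bound. Since $\kappa\le Ce^{-|z|}/s$, Gronwall's inequality then bounds $M$.

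(iii) Here $b\le-c$. The flow-box theorem gives a smooth map $\pi$ into $\mathbb R^{n-1}$ such that $\partial\pi\,\Delta=0$ and $(\pi,\psi)$ is a chart on the ball. Set $y=\pi(\mu)$, $P=\partial\pi(\mu)M$ and $v=\partial\pi\,f_0$. Differentiating $\partial\pi\,\Delta=0$ and using (9) gives

$$
\dot y=v(\mu),\qquad\dot P=\partial v(\mu)M .
$$

Since $\kappa b\le0$, we also have $\frac d{dt}|\ell|\le C|M|$. As $|M|\le C(|P|+|\ell|)$, this bounds $M$.

The nominal quantities $\bar y,\bar P$ satisfy the same two equations, both on free and on sliding intervals. They are continuous at events, because $\partial\pi\,J=\partial\pi$. The claim now follows from Gronwall's inequality and the bounds

$$
|\mu-\bar x|\le C(|y-\bar y|+|w-\bar w|),\qquad|M-\bar M|\le C(|P-\bar P|+|\ell-\bar\ell|+|\mu-\bar x|).\qquad∎
$$

### 5.2. Crossing the discontinuity

Let $(\bar x^i,\bar M^i)$ be the nominal pair in mode $i$, continued over the window by the smooth equations of that mode. Define

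$$
Y_i=(i-G(z))\,\Delta/D,\qquad\mu_i=\mu+Y_iw,\qquad M_i=M+Y_i\ell,\qquad i=0,1 .
$$

These pairs play the role of the two virtual normal distributions in [1]. The transformation is also related to the discontinuity mappings of [12]. Regarding $Y_i$ as a function of $\mu$ and of the value $G$, we have

$$
\partial_GY_i=-a_i\Delta/D^2,\qquad1+\nabla\psi^\top Y_i=a_i/D.\tag{11}
$$

**Lemma 3.** *Suppose (8) holds at the start of a crossing window. Then, with $i=H(z)$,*

$$
\mu_i=\bar x^i+O(\eta^2),\qquad M_i=\bar M^i+O(\eta),\qquad\mu_i=\mu+O(\varepsilon)
$$

*throughout the window, and (8) holds at its end.*

*Proof.* Differentiation with (9)–(11) gives

$$
\begin{aligned}
\dot\mu_i&=f_i(\mu)+\frac{a_i\Delta}{D}\,zG'\Big(\beta-1+\frac{\varepsilon\nu z}{D}\Big)+w\,\partial_\mu Y_i\,\dot\mu,\\
\dot M_i&=\partial f_i(\mu)M+(\alpha-i)\,\partial\Delta\,M+Y_i\lambda+(\partial_\mu Y_i\,\dot\mu)\ell+\frac{a_i\Delta}{D^2}\,\nu zG'\,\frac{\varepsilon\ell}{s}.
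\end{aligned}\tag{12}
$$

In the second line, the large terms $\kappa\Delta\ell+\kappa bY_i\ell=\kappa a_i\Delta\ell/D$ have cancelled against the leading part of $\partial_GY_i\,G'\dot z\,\ell$.

For $i=H(z)$, both $|i-G|$ and $G'$, multiplied by any power of $|z|$, are $O(e^{-|z|})$. Also $w=zs$, $\varepsilon|\ell|\le s$ and $1-\beta=\delta^2/s^2$. Thus $\mu_i-\mu=O(\varepsilon e^{-|z|})$ and $M_i-M=O(e^{-|z|})$, and (12) gives

$$
\dot\mu_i-f_i(\mu_i)=O\big((\varepsilon+\delta^2/s^2)e^{-|z|}\big),\qquad\dot M_i-\partial f_i(\mu_i)M_i=O(e^{-|z|}).\tag{13}
$$

We have $\varepsilon s+\delta^2/s\le C\varepsilon^2$ and $s\le C\varepsilon$. By Lemma 2(ii), the two defects in (13) have integrals $O(\varepsilon^2)$ and $O(\varepsilon)$. Gronwall's inequality proves the claim as long as $z\le0$.

Since $\psi(\bar x^0(t_b))>0$, there is a time $t_*$ in the window with $z=0$. Transversality gives $t_*=t_{\rm s}+O(\eta^2)$. At $t_*$ we have $\mu_1=\mu_0$, and by (11),

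$$
M_1=M_0+\Delta\ell/D=(I+\Delta\nabla\psi^\top/a_0)M_0 .
$$

This is the jump matrix at $\mu(t_*)$. The claim therefore holds for $i=1$ at $t_*$, and (13) extends it to $t_b$. At $t_b$ we have $z\ge c/\varepsilon$, so $(\mu_1,M_1)$ differs negligibly from $(\mu,M)$. ∎

### 5.3. Sliding mode

Choose $R>0$ such that $G'>0$ on $[-R,R]$ and $G(-R)$ is sufficiently small. Then $D\le-c$ for $z\ge R$ on all entry, sliding and exit windows. Likewise $D\ge c$ for $z\le-R$ on all entry and sliding windows.

By (10), $z$ cannot cross $R$ upwards on any of these windows. It cannot cross $-R$ downwards on an entry or sliding window. From (9) we also obtain

$$
\dot\sigma\le C\varepsilon\quad\text{always},\qquad\dot\sigma\le C\varepsilon-c\,G'(z)\quad\text{if }\sigma\ge\delta.\tag{14}
$$

During sliding we propagate, together with (8), the bounds

$$
|z|\le R,\qquad\sigma\le\delta.\tag{15}
$$

They imply $|w|\le C\varepsilon^2$ and $|\ell|\le\varepsilon$.

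**Lemma 4.** *If (8) and (15) hold at the start of a sliding window, they hold throughout it. If (8) holds at the start of an entry window, then (8) and (15) hold at its end.*

*Proof.* On a sliding window, (15) is invariant by (10) and (14). Since $\bar w=0$ and $\bar\ell=0$, Lemma 2(iii) gives (8).

On an entry window, $z(t_a)\le-c/\varepsilon$. Let $t_*$ be the first time with $z=-R$, or $t_*=t_b$ if there is none. By (10), $\dot z\ge c/\varepsilon$ for $-\varepsilon^{-1/2}\le z\le-R$. Hence for $t\le t_*$, up to negligible terms,

$$
|\alpha|+\varepsilon\kappa|\ell|\le Ce^{-|z|}\le Ce^{-c(t_*-t)/\varepsilon}.
$$

Comparing (9) with the equations of mode $0$ gives

$$
|\mu-\bar x^0|\le C\eta^2+C\varepsilon e^{-c(t_*-t)/\varepsilon},\qquad|M-\bar M^0|\le C\eta+Ce^{-c(t_*-t)/\varepsilon}.\tag{16}
$$

Since $\psi(\bar x^0(t_b))>0$, this forces $t_*<t_b$. Since $w(t_*)=O(\varepsilon)$, it also gives $t_*=t_{\rm s}+O(\varepsilon)$.

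After $t_*$ we have $|z|\le R$. By (14), $\sigma$ decreases at rate at least $c$ while it exceeds $\delta$. As $\sigma\le C\varepsilon$, the bounds (15) hold for $t\ge t_{\rm s}+C\varepsilon$. On the interval $|t-t_{\rm s}|\le C\varepsilon$, both $w$ and $\bar w$ are $O(\varepsilon)$, and both $\ell$ and $\bar\ell$ are $O(1)$. Together with (16), this verifies the hypothesis of Lemma 2(iii) at $t_b$. ∎

**Lemma 5.** *If (8) and (15) hold at the start of an exit window, then (8) holds at its end.*

*Proof.* We work on the maximal initial interval on which $|\mu-\bar x|\le\eta$. We will prove (8) on this interval. For small $\varepsilon$ it is then the whole window.

Three facts are used. First, $G'\ge cG$ on $(-\infty,R]$. Second, the last term in (10) is $O(\eta)$ for $-Z\le z\le R$. Third, $\alpha$ and $\kappa$ are $O(\varepsilon^8)$ for $z\le-Z$. By the definition of an exit, we also have

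$$
a_0(\mu)\ge c(t_{\rm s}-t)-C\eta\quad(t\le t_{\rm s}),\qquad a_0(\mu)\le-c(t-t_{\rm s})+C\eta\quad(t\ge t_{\rm s}).
$$

*Before the exit.* Choose $C_1$ so large that (14) gives $\dot\sigma<0$ whenever $\sigma\ge\delta$, $z\le R$ and $G(z)\ge C_1\eta$. Define $z_\eta$ by $G(z_\eta)=C_1\eta$. For small $\varepsilon$, it lies in $(-Z,-R)$. At $z=z_\eta$, equation (10) gives $s\dot z\ge a_0(\mu)-C\eta$. For large $C_2$, this is positive when $t\le t_{\rm s}-C_2\eta$.

Up to that time, therefore, $z_\eta\le z\le R$ and $\sigma\le\delta$. Hence $|w|\le CZ\delta\le C\eta^2$ and $|\ell|\le\varepsilon$. At later times (14) gives

$$
s\le2\delta+C\varepsilon(t-t_{\rm s}+C_2\eta).\tag{17}
$$

*Leaving the layer.* We may assume $C_2$ so large that $s\dot z\le-c(t-t_{\rm s})$ whenever $t\ge t_{\rm s}+C_2\eta$ and $-Z\le z\le R$. Here we use $D\le a_0(\mu)$. By (17), $\dot z\le-c/\varepsilon$ in this range. So there is $C_3$ such that $z\le-Z$ for all $t\ge t_{\rm s}+C_3\eta$.

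*The transition.* On $[t_{\rm s}-C_2\eta,\,t_{\rm s}+C_3\eta]$, estimate (17) gives $s\le C\varepsilon\eta$. Thus $|\ell|\le C\eta$, $w\le Rs\le C\eta^2$ and $Zs\le C\eta^2$. Whenever $w<-Zs$, we have $\dot w=a_0(\mu)+O(\varepsilon^8)=O(\eta)$. As the interval has length $O(\eta)$, it follows that $w\ge-C\eta^2$. On this interval we also have $\bar w=O(\eta^2)$ and $\bar\ell=O(\eta)$.

Lemma 2(iii) now gives (8) up to time $t_{\rm s}+C_3\eta$. Afterwards $z\le-Z$, so (9) agrees with the equations of mode $0$ up to $O(\varepsilon^8)$. Gronwall's inequality completes the proof. ∎

### 5.4. Proof of Theorem 3

Estimate (8) holds at $t=0$. By Lemmas 2–5 and induction, it holds at the end of every window and throughout all free and sliding windows. These cover $K$. Together with Lemma 1, this proves (7). Taking expectations gives the bounds for $W_1$, mean and covariance.

Now consider a crossing window, and put $E=(\eta+\varepsilon|\xi|)^2$. If $\varepsilon|\xi|>c$, both $x$ and $\hat x$ are $O(1+\varepsilon|\xi|)=O(E)$. So let $\varepsilon|\xi|\le c$, and suppose first that $z\le0$.

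Let $x^0$ be the solution $x$ before its crossing, continued with $f_0$. By Lemmas 1 and 3,

$$
x^0=\mu_0+\varepsilon M_0\xi+O(E)=\mu+O(\sqrt E).
$$

By (11), $\psi(x^0)=a_0\hat\psi/D+O(E)$. Since $w\le0$, we have $\psi(x^0)_+=O(\sqrt E)$. The time that $x$ has spent in mode $1$ within the window is therefore $\psi(x^0)_+/a_0+O(E)=\hat\psi_+/D+O(E)$. Hence

$$
x=\mu_0+\varepsilon M_0\xi+\Delta\hat\psi_+/D+O(E)=\hat x+O(E).
$$

For $z>0$, the same argument applies to the solution after its crossing, continued backwards with $f_1$. ∎

### 5.5. Sensitivities and numerical integration

Finitely many control parameters can be included in the state, with zero dynamics and zero variance. Derivatives with respect to $\bar x_0$ therefore include control sensitivities.

**Theorem 4.** *In Theorem 3, suppose that all events are crossings and that $\nabla\psi^\top\bar M\ne0$ at each of them. The latter holds if $B$ is invertible.*

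*(i) For $t\in K$, every derivative of $\mu-\bar x$ and of $L-\varepsilon\bar M$ with respect to $\bar x_0$, of any fixed order, is $O(\varepsilon^2)$.*

*(ii) An explicit Runge–Kutta method of order $q\ge1$, applied to $(\mu,L)$ with constant step $h\le c\varepsilon$, has global error at most $C\varepsilon(h/\varepsilon)^q$.*

*Proof.* By (11), $\nabla\psi^\top M_i=a_i\ell/D$. Lemma 3 thus gives $|\ell|\ge c$ on short crossing windows. There $\rho=s/\varepsilon=(|\ell|^2+\varepsilon^2)^{1/2}$ is bounded below and is a smooth function of $(\mu,M)$, uniformly in $\varepsilon$. Put $\zeta=\varepsilon z=w/\rho$. By (10), $\dot\zeta=(D-\nu\zeta)/\rho$. After shortening the window, $\dot\zeta\ge c$ throughout it.

(i) We propagate (8), with $\eta=\varepsilon$, in the $C^k$ norm with respect to $\bar x_0$. Call a map of $(\mu,M)$ *triangular* if its first component does not depend on $M$. Smooth triangular maps preserve errors of size $(O(\varepsilon^2),O(\varepsilon))$ in $C^k$. The flow $\Psi^i_t$ of mode $i$ and its variational equation is triangular. This settles the free windows. For a small fixed $\zeta_0>0$, it also settles the parts of a crossing window where $|\zeta|\ge\zeta_0$. The levels $\pm\zeta_0$ are reached transversally, so the corresponding times depend smoothly on the data.

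On $|\zeta|\le\zeta_0$, use $\zeta$ as the independent variable. Then $z=\zeta/\varepsilon$ does not depend on $\bar x_0$. The equations for $(t,\mu,M)$ have right-hand sides whose derivatives in these variables are $O(1+\varepsilon^{-1}e^{-|\zeta|/\varepsilon})$. This bound has integral $O(1)$. By Gronwall's inequality, all derivatives of $(t,\mu,M)$ with respect to $\bar x_0$ at fixed $\zeta$ are bounded.

In (12) and in the definition of $\mu_i$, substitute $w=\varepsilon z\rho$, $1-\beta=\varepsilon^2/\rho^2$ and $\varepsilon\ell/s=\ell/\rho$. This shows that the two defects in (13) are $O(\varepsilon e^{-|z|})$ and $O(e^{-|z|})$ in $C^k$. Consequently

$$
I_i(\zeta)=\Psi^i_{t_a-t(\zeta)}(\mu_i,M_i)
$$

changes by $(O(\varepsilon^2),O(\varepsilon))$ in $C^k$ over the half-interval on which $H(\zeta)=i$.

At $\zeta=0$, the point $\mu_0=\mu_1$ lies on the surface and $M_1=JM_0$. Hence $I_1(0)$ is the image of $I_0(0)$ under the exact transition map. This map flows to the surface in mode $0$, applies $J$, and flows back in mode $1$. It is smooth, triangular and independent of $\varepsilon$, and it relates the nominal pairs in the same way. This completes the induction.

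(ii) Let $\omega(t)=\sum e^{-c|t-t_{\rm s}|/\varepsilon}$, summed over the crossing times. On a crossing window we have $|z|\ge c|t-t_{\rm s}|/\varepsilon-C$. Consider the ball of radius $c_1\varepsilon$ around $(\mu(t),L(t))$, with $c_1$ small. On this ball, $s$ is comparable to $\varepsilon$ and $|z|\ge|z(t)|/2-1$. Outside the crossing windows, the terms depending on $z$ are negligible.

For every $t$, the right-hand side for $(\mu,L)$ is therefore bounded on the ball, and its derivatives of order $j$ are $O(1+\varepsilon^{-j}\omega(t))$. A step from time $t_k$ has local error $O(h^{q+1}(1+\varepsilon^{-q}\omega(t_k)))$ and Lipschitz constant $1+O(h(1+\omega(t_k)/\varepsilon))$. Since $h\sum_k\omega(t_k)\le C\varepsilon$, the discrete Gronwall inequality gives the stated bound. For small $h/\varepsilon$, this bound keeps all iterates and stages inside the balls. ∎

With $h=\varepsilon^{1+1/q}$, the nominal state and the distribution are thus obtained to accuracy $O(\varepsilon^2)$ in $O(\varepsilon^{-1-1/q})$ equal steps.

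For comparison, apply the fixed-width smoothing $\dot x=a_0+bG(x/\varepsilon)$ to (4). To leading order it shortens the passage time by

$$
\varepsilon\int_0^\infty\Big(\frac1{a_0}+\frac1{a_1}-\frac1{a_0+bG(z)}-\frac1{a_0+bG(-z)}\Big)dz,
$$

which is positive by convexity. That method therefore needs a layer of width $O(\varepsilon^2)$ to reach the accuracy that (2) attains with width of order $\varepsilon$.

## 6. Application to stochastic optimal control

Let the control parameter $u$ range over a compact set $U\subset\mathbb R^{n_u}$. Let the cost $l$ and the constraints $g_1,\dots,g_{n_g}$ have bounded first and second derivatives. For $0<p<1$ we compare

$$
V(p)=\inf_{u\in U}\big\{\mathbb E\,l(x(T)):\ \operatorname{Prob}\{g_i(x(T))\le0\}\ge p\ \text{ for all }i\big\}
$$

with the smooth problem

$$
\hat V(p)=\inf_{u\in U}\Big\{l(\mu):\ g_i(\mu)+\Phi^{-1}(p)\sqrt{\nabla g_i(\mu)^\top\Sigma\,\nabla g_i(\mu)}\le0\ \text{ for all }i\Big\}.
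$$

Here $(\mu,\Sigma)$ is the solution of (2) at time $T$, and $\inf\emptyset=\infty$. The constraints have the same form as in [1].

**Corollary 1.** *Suppose that for every $u\in U$ the nominal trajectory is regular and $\nabla g_i(\bar x(T))^\top\bar M(T)\ne0$ for all $i$. Then, for small $\varepsilon$, every feasible point of the smooth problem satisfies each original constraint with probability at least $p-C\eta^2/\varepsilon$. Moreover,*

$$
V(p-C\eta^2/\varepsilon)-C\eta^2\le\hat V(p)\le V(p+C\eta^2/\varepsilon)+C\eta^2 .
$$

*Proof.* By compactness, (7) holds uniformly on $U$. Taylor expansion gives $\mathbb E\,l(x)=l(\mu)+O(\eta^2)$.

Let $S=|\nabla g_i(\mu)^\top L|$, which is at least $c\varepsilon$. After a rotation of $\xi$,

$$
\big|g_i(x)/S-g_i(\mu)/S-\xi_1\big|\le\chi\,(1+|\xi|^2),\qquad\chi=C\eta^2/\varepsilon .
$$

The events $g_i(x)\le0$ and $\xi_1\le-g_i(\mu)/S$ can differ only where $|\xi_1+g_i(\mu)/S|\le\chi(1+|\xi|^2)$. Condition on $\xi_2,\dots,\xi_n$ and split according to $k\le|\xi_1|<k+1$. The probability of this set is then at most

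$$
2\chi\sum_{k\ge0}\phi(k)\big(n+(k+1)^2\big)\le C\chi .
$$

Thus $\operatorname{Prob}\{g_i(x)\le0\}=\Phi(-g_i(\mu)/S)+O(\eta^2/\varepsilon)$. Comparing the feasible sets proves both claims. ∎

For $G$ of compact type, the error in the probability is $O(\varepsilon)$. Without the correction, Proposition 1 shows that it can remain arbitrarily close to one as $\varepsilon\to0$.

## 7. Conclusions

Letting the uncertainty smooth a discontinuity can give a consistent method, but projection onto normal distributions, or onto polynomials of fixed degree, does not achieve this in general. A single term that compensates for the changing width of the layer does. With a transition function of compact type, the corrected dynamics attain the best order available to a normal approximation, for any number of modes, along regular trajectories and away from their event times.

The analysis does not cover grazing, simultaneous contact with several surfaces, or process noise. The bounds on derivatives and on time discretization are proved only for trajectories without sliding. It remains open whether second-order accuracy during sliding is possible without the stiffness introduced by the floor $\delta=\varepsilon^2$.
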